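# REGULAR AND NOWHERE CONTINUOUS OPTIMAL CONTROLS FOR LINEAR TIME-LAG SYSTEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal control problems for linear time-lag systems on $[0,T]$ are considered, with a polytope of control values and piecewise analytic data. The lags and final times for which every feasible problem has an optimal control that is analytic on an open dense set are determined. They are those for which only finitely many points can be reached from $0$ by adding and subtracting lags without leaving $[0,T]$. In every other case there is a convex linear-quadratic problem, with constant coefficients and a polynomial target, whose unique optimal control is discontinuous at every point of an interval. If two incommensurate lags have sum at most $T$, an example with piecewise polynomial coefficients needs only one control and three states, and its optimal control is bang-bang and nowhere continuous. On this example the feasible directions algorithm, started from zero with a fixed rule for ties, has no $L_\infty$ accumulation point, and its convergence in $L_1$ can be arbitrarily slow.

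## 1. Introduction

In [15], Teo, Wong and Wu studied the feasible directions algorithm of Polak and Mayne [10] for linear time-lag systems. The earlier convergence theorems [10], [14] concern accumulation points in $L_\infty$, whose existence was not established. In [15] these are replaced by weak* accumulation points, which always exist.

It is natural to ask whether this change of topology is forced by the problem itself. With a reasonable initial control and rule for ties, each iterate is continuous on an open dense set. A uniform limit of iterates then has points of continuity in every interval. Must a problem with piecewise analytic data have an optimal control with this property?

For analytic systems without lags and with one bounded input entering linearly, Sussmann [12] proved that any attainable state can be attained by a control which is analytic on an open dense set. Commensurate lags can be removed by enlarging the state and the control [5]. The problems of [15], however, have arbitrary real lags, and the control weight is only semidefinite.

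The aim of this paper is to answer the question for every choice of lags $h_1,\dots,h_s$ and final time $T$. Let $O(0)$ be the set of points that can be reached from $0$ by steps $\pm h_j$ within $[0,T]$. We prove the following for problems whose control set is a polytope.

- If $O(0)$ is finite, every feasible piecewise analytic problem has an optimal control that is analytic on an open dense set (Theorem 4.1).
- If $O(0)$ is infinite, some convex linear-quadratic problem with constant coefficients has a unique optimal control that is discontinuous throughout an interval (Theorem 5.1). For two lags, this case occurs exactly when $h_1/h_2$ is irrational and $T\ge h_1+h_2$.
- For any incommensurate pair of lags with sum at most $T$, there is a single-input example with piecewise polynomial coefficients. Its unique optimal control takes only the values $\pm1$, each on a set of positive measure in every interval (Theorem 7.1).

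For these examples the $L_\infty$ convergence theorems are vacuous (Theorem 6.1 and Corollary 7.1). We also show that, for smooth problems without terminal constraints or control cost, a strengthened Legendre–Clebsch condition excludes such examples whatever the lags (Theorem 4.2).

The closest earlier work on incommensurate lags known to us concerns boundary value problems for differential-difference equations. There, incommensurate shifts can destroy smoothness on a dense set [11], and Ivanova [6], [7] treats problems in which the orbit of the boundary is finite. Our condition is of the same kind as hers. Here it is also shown to be necessary, and what is lost is continuity on a whole interval.

Several ideas are borrowed. Lemma 3.1 is a weak form of Imanishi's theorem (see [4]), and the threshold $h_1+h_2$ is that of Fine and Wilf [3]. Lemma 3.4 follows the method of Sussmann [12], [13]. The first function in Section 5 is modelled on strange nonchaotic attractors [8]. Section 7 uses step cocycles over a rotation of the kind studied by Veech [16] and Merrill [9].

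## 2. The problem statement

Let $0=h_0<h_1<\dots<h_s<T$, and consider the system

$$\dot x(t)=\sum_{j=0}^s\{A_j(t)x(t-h_j)+B_j(t)u(t-h_j)\},\qquad t\in(0,T],\tag{1}$$

with $x\in R^n$ and $u\in R^r$. The vector $x(0)$ is given. On $[-h_s,0)$ we have $x=\phi$ and $u=\beta$, where $\phi$ and $\beta$ are given piecewise continuous functions.

An admissible control is a measurable function from $[0,T]$ into a compact convex polytope $U$. As in [15], $\beta$ need not take values in $U$. A control is feasible if it is admissible and $g^m(x(T))\le0$ for $m=1,\dots,l$. We allow $l=0$. The problem $P$ is to minimize

$$J(u)=g^0(x(T))+\int_0^T\{f(t,x(t))+u(t)^\top M(t)u(t)\}\,dt\tag{2}$$

over the feasible controls.

Throughout, $A_j$, $B_j$ and $M$ are continuous, $M$ is symmetric and positive semidefinite, $f$ and the $g^m$ are continuously differentiable, and a feasible control exists. Under these assumptions $P$ has an optimal control [15, Theorem 4.1]. We call $P$ *piecewise analytic* if, outside a finite set of times, $A_j,B_j,M,\phi,\beta$ are real analytic in $t$ and $f$ is real analytic in $(t,x)$.

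The gradient of $J$ at $u$ is $\sigma+2Mu$, where

$$\sigma(t)=\sum_{j=0}^sB_j(t+h_j)^\top\lambda(t+h_j),\qquad \dot\lambda(t)=-\sum_{j=0}^sA_j(t+h_j)^\top\lambda(t+h_j)-\nabla_xf(t,x(t)),\tag{3}$$

with $\lambda(T)=\nabla g^0(x(T))$ and $\lambda=0$ after $T$.

**DEFINITION 2.1.** Two points of $[0,T]$ are *neighbours* if they differ by one of $h_1,\dots,h_s$. A *path* is a finite sequence of successive neighbours. The *orbit* $O(t)$ consists of the points joined to $t$ by a path, and $d(t,t')$ is the least number of steps in such a path. A union of orbits is called *saturated*.

If $d(t,t')\le N$, then $t'=t+\langle k,h\rangle$ for some $k\in Z^s$ with $|k|_1\le N$. There are at most $(2N+1)^s$ such vectors $k$.

**DEFINITION 2.2.** Functions that agree almost everywhere are identified. A point $t$ is a *continuity point* of $u$ if the essential oscillation of $u$ on $(t-\delta,t+\delta)$ tends to zero with $\delta$. The class $\mathcal C$ consists of the bounded measurable functions that are continuous on an open dense subset of $[0,T]$.

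The class $\mathcal C$ is closed under sums and products. By Baire's theorem, a uniform limit of functions in $\mathcal C$ has a dense set of continuity points.

## 3. Preparatory results

Put $E=O(0)\cup O(T)$, and note that $O(T)=T-O(0)$. A path starting outside $E$ avoids $0$ and $T$, so it remains a path after any sufficiently small shift.

**LEMMA 3.1.** (i) *If $O(0)$ is finite and $I$ is a component of $[0,T]\setminus E$, then each interval $I\pm h_j$ is either a component or disjoint from $[0,T]$.*

(ii) *If $O(0)$ is infinite, there are an open interval $W$ and a set $G\subset[0,T]\setminus E$ of positive measure such that the closure of $O(t)$ contains $W$ for every $t\in G$.*

**PROOF.** Let $K$ be the closure of $E$, and call the components of $[0,T]\setminus K$ gaps. The $2s+2$ special points $0,T,h_j,T-h_j$ belong to $E$, and $E$ is saturated. Hence translation by $\pm h_j$ takes a gap either onto a gap or out of $[0,T]$. This proves (i). It also divides the gaps into families of translates. Each family is finite because its members have equal length.

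A finite orbit disjoint from $E$ is disjoint from $K$. Indeed, a small neighbourhood of such an orbit is saturated and omits $0$ and $T$.

The left endpoints of the gaps of a family lie in $K$. If none of them were special, they would form a finite orbit disjoint from $E$, which is impossible. So there are at most $2s+2$ families, and finitely many gaps. If $O(0)$ is infinite, $K$ therefore contains an interval.

Let $E_+$ be the set of points joined to $0$ by a path in $[0,T)$. Taking shortest paths from $\{0,T\}$ shows that $E=E_+\cup(T-E_+)$. Thus the closure of $E_+$ contains an open interval $W_0$.

Let $t\in K\setminus E$. Its orbit $O$ is infinite, and we claim that it accumulates at $0$ or $T$. Otherwise $O\subset[\delta,T-\delta]$ for some $\delta>0$, and $O$ contains two points $t_1,t_1+\theta$ with $0<\theta<\delta$. Shifting the paths from $t_1$ by $\theta$ gives $O+\theta\subset O$, which is impossible.

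If $O$ accumulates at $0$, shift the paths defining $E_+$ by small elements of $O$. This shows that $\overline O\supset W_0$. If $O$ accumulates at $T$, then $\overline O\supset T-W_0$. Each alternative defines a Borel set of $t$, and $K\setminus E$ has positive measure. This proves (ii). ∎

**LEMMA 3.2.** *If $h_i/h_j$ is irrational and $T\ge h_i+h_j$, every orbit is dense in $[0,T]$. If $s=2$, then $O(0)$ is finite if and only if $h_1/h_2$ is rational or $T<h_1+h_2$.*

**PROOF.** Put $\ell=h_i+h_j\le T$. Rotation by $h_i$ modulo $\ell$ moves each point of $[0,\ell)$ to a neighbour, by $+h_i$ or $-h_j$. Every orbit meets $[0,\ell)$, so it is dense there. Adding multiples of $h_i$ shows that it is dense in $[0,T]$.

Now let $s=2$. If $h_1/h_2$ is rational, $O(0)$ lies in a discrete group and is finite. If it is irrational and $T<\ell$, every step equals $\pm h_1$ modulo $\ell$. Thus $O(0)$ consists of consecutive points of a rotation orbit which avoid the arc $(T,\ell)$, and it is finite. ∎

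**REMARK 3.1.** With more lags, the pairwise condition is not necessary for an infinite orbit. Take lags $1,1+a,1+b$ with small incommensurate $a,b>0$, and $T=1+2a+2b<2$. Two-step paths realize an irrational rotation of $[0,a+b)$.

**LEMMA 3.3.** *Let $V$ be a polytope, and let $F(t)$ be the face on which $\langle q(t),\cdot\rangle$ is least. If $q$ is continuous at $\bar t$, then $F(t)\subset F(\bar t)$ for $t$ near $\bar t$. If $q\in\mathcal C$, then $F$ is locally constant on an open dense set.*

**PROOF.** Strict inequalities between the values at vertices persist near $\bar t$. In any interval on which $q$ is continuous, $F$ is therefore constant near a point where its dimension is least. ∎

**DEFINITION 3.1.** A *polyhedral system* on an open subset of a Euclidean space has the form

$$\dot\zeta=X(\zeta,\omega),\qquad \omega\in V(\zeta)\equiv\{\omega\in V:C(\zeta,\omega)=0\}.$$

Here $V$ is a polytope, and $X,C$ are analytic in $\zeta$ and affine in $\omega$. We also require an analytic function $\tau(\zeta)$, the *clock*, with $D\tau(\zeta)X(\zeta,\omega)=1$ for $\omega\in V(\zeta)$.

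**LEMMA 3.4.** *For every solution of a polyhedral system on $[a,b]$, there is a solution on $[a,b]$ with the same initial and final states whose control is analytic on some open subinterval.*

**PROOF.** We use induction on $\max_t\dim V(\zeta(t))$. It suffices to modify the solution on a subinterval $I$, which we may shrink freely. We may also add constraints that the given solution satisfies.

*Step 1.* Choose $I$ and an analytic submanifold $S\supset\zeta(I)$ with $\dim S$ least. After shrinking, $S$ is a connected coordinate neighbourhood.

An analytic function on $S$ that vanishes along $\zeta(I)$ vanishes identically. Otherwise, some partial derivative $\psi$ of it (possibly of order zero) vanishes along $\zeta(I)$ while $D\psi$ does not. A piece of the curve then lies in the lower-dimensional manifold $\{\psi=0\}$. Consequently, by shrinking $I$ and $S$, we can make each of finitely many given analytic functions identically zero or nowhere zero on $S$.

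Shrinking again, replace $V$ by a face of least dimension that contains $\omega(t)$ almost everywhere on a subinterval. Add to $C=0$ the equations stating that $X$ is tangent to $S$.

Apply the preceding observation to all minors of the augmented linear system defining $V(\zeta)$. By Cramer's rule, $V(\zeta)$ then has constant dimension $e$ and analytic vertices $v_1(\zeta),\dots,v_m(\zeta)$. Each vertex lies on a fixed set of facets of $V$. The fields $X_i=X(\cdot,v_i(\cdot))$ are tangent to $S$.

If $e=0$, then $\dot\zeta=X_1(\zeta)$ and the solution is already analytic. So let $e\ge1$. We may assume that $v_1,\dots,v_{e+1}$ are affinely independent. For $\omega\in V(\zeta)$,

$$X(\zeta,\omega)=\sum_{i=1}^{e+1}\mu_i(\zeta,\omega)X_i(\zeta),$$

where the barycentric coordinates $\mu_i$ are analytic in $\zeta$ and affine in $\omega$.

*Step 2.* After further shrinking, the Lie algebra generated by $X_1,\dots,X_{e+1}$ has constant rank on $S$. By Frobenius' theorem, the curve lies locally in an integral manifold of that dimension. The minimality of $S$ shows that the rank is $\dim S$.

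*Step 3.* Let $I=[t_0,t_1]$, and write $\omega=\sum_{i\le m}\nu_iv_i(\zeta)$ with measurable $\nu_i\ge0$ of sum one. Consider on $S$ the system

$$\dot\zeta=\sum_{i\le m}\nu_iX_i(\zeta),\qquad \nu_i\ge0,\quad \tfrac12\le\sum_i\nu_i\le2.$$

Its trajectories are reparametrized solutions of the polyhedral system. Let $R$ be the set that it can attain from $\zeta(t_0)$ at time $t_1$.

Suppose that $\zeta(t_1)$ is interior to $R$. Following $X_1$ backwards from $\zeta(t_1)$ for a short time leads to a point of $R$. Hence some solution from $\zeta(t_0)$ to $\zeta(t_1)$ ends with an arc of $X_1$. The clock shows that its duration is $t_1-t_0$, and we are done.

Otherwise we use the maximum principle for trajectories ending on the boundary of the attainable set [1, Theorem 12.1]. It gives a nowhere zero row vector $p$ such that $\dot p=-\sum\nu_i\,pDX_i$ and $\nu(t)$ maximizes $\sum\nu_iH_i(t)$ almost everywhere, where $H_i=pX_i(\zeta)$. Since $\sum\nu_i=1$ is interior to $[\frac12,2]$, we have $\max_iH_i=0$, and $\nu_i=0$ wherever $H_i<0$.

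Suppose that some $H_i(\bar t)$ is negative. The vertices with $H_i(\bar t)=0$ then span a proper face of $V(\zeta(\bar t))$, and so lie on a common facet of $V$. Near $\bar t$, the control lies almost everywhere on that facet. This contradicts the choice of $V$. Thus all the $H_i$ vanish identically.

*Step 4.* Differentiate $X_k=\sum_{i\le e+1}\mu_i(\zeta,v_k(\zeta))X_i$ and use $pX_i=0$. The adjoint equation becomes

$$\dot p=-\sum_{i=1}^{e+1}\mu_i(\zeta,\omega)\,pDX_i(\zeta).\tag{4}$$

By Step 2, there is a shortest right-nested bracket $Y$ of $X_1,\dots,X_{e+1}$ such that $pY(\zeta)$ is not identically zero. It has the form $[X_k,Z]$, with $pZ(\zeta)\equiv0$. Differentiating the last identity gives

$$\sum_{i=1}^{e+1}\mu_i(\zeta,\omega)\,p[X_i,Z](\zeta)=0\quad\text{almost everywhere.}\tag{5}$$

On a subinterval where $pY(\zeta)\ne0$, the affine constraint (5) excludes $\omega=v_k(\zeta)$. Adjoin $p$ to the state by (4), and add (5) to the constraints. The result is a polyhedral system whose control sets have dimension less than $e$ along our solution. Apply the induction hypothesis to it and discard $p$. ∎

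## 4. Existence of regular optimal controls

**THEOREM 4.1.** *If $O(0)$ is finite and $P$ is piecewise analytic, then $P$ has an optimal control that is analytic on an open dense subset of $[0,T]$.*

**PROOF.** Let $u$ be optimal, and let $I$ be a compact interval in $[0,T]\setminus E$. By Lemma 3.1(i), the smallest saturated set $I^\sharp$ containing $I$ is a disjoint union of translates $I+\tau_1,\dots,I+\tau_N$. We first show that $u$ can be changed on $I^\sharp$, without loss of optimality, so that it is analytic on $I_1^\sharp$ for some open $I_1\subset I$.

For $t\in I$, put $z(t)=(x(t+\tau_k))_k$ and $\omega(t)=(u(t+\tau_k))_k\in U^N$. Each delayed argument in (1) lies either in another translate or in the initial interval. So, after shrinking $I$, we obtain an ordinary system and cost with analytic data,

$$\dot z=\mathcal A(t)z+\mathcal B(t)\omega+\gamma(t),\qquad \int_I\{\Phi(t,z)+\omega^\top\mathcal M(t)\omega\}\,dt,\tag{6}$$

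where $\mathcal M\ge0$. A change of $\omega$ that preserves $z$ at both ends of $I$ leaves $x$ unchanged outside the saturated set $I^\sharp$. In particular it preserves $x(T)$. Hence $\omega$ is optimal for (6) with fixed endpoints, and the same holds on every subinterval.

Choose a face $F$ of $U^N$ of least dimension that contains $\omega(t)$ almost everywhere on some subinterval, and shrink $I$ to that subinterval. Lemma 3.3 gives the following property:

(∗) if $q$ is continuous and $\omega(t)$ minimizes $\langle q(t),\cdot\rangle$ over $F$ almost everywhere, then $q(t)\perp F-F$ on $I$.

The final states attainable with controls in $F$ form a convex set $R$. Our final state lies in the relative interior of $R$. Otherwise a linear functional, nonconstant on $R$, would be least there. The corresponding solution of $\dot p=-p\mathcal A$ would make $q=(p\mathcal B)^\top$ violate (∗).

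Now $\omega$ minimizes the linearization of the cost at $\omega$, among the controls in $F$ with the same final state. The value of this linear problem is a finite convex function of the final state on $R$. It therefore has a subgradient at a relative interior point. This gives a solution of $\dot p=-p\mathcal A-\Phi_z$ such that $\omega(t)$ minimizes $\langle q(t),\cdot\rangle$ over $F$ almost everywhere, where

$$q=2\mathcal M\omega+(p\mathcal B)^\top.$$

Thus $\omega(t)$ minimizes the convex function $\omega^\top\mathcal M\omega+p\mathcal B\omega$ over $F$. All minimizers give the same value of $\mathcal M\omega$, and by compactness this value is continuous in $t$. Hence $q$ is continuous, and (∗) yields

$$2\mathcal M\omega+(p\mathcal B)^\top\perp F-F.\tag{7}$$

Fix $\omega_0\in F$. For any $\omega\in F$ satisfying (7),

$$\omega^\top\mathcal M\omega=\omega^\top\mathcal M\omega_0-\tfrac12p\mathcal B(\omega-\omega_0),$$

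which is affine in $\omega$. So $t$, $z$, $p$ and the accumulated cost are the states of a polyhedral system with constraint (7). Lemma 3.4 provides the required change of $\omega$.

Let $I^1,I^2,\dots$ enumerate the intervals with rational endpoints in $[0,T]$. We construct optimal controls $u_k$ and increasing saturated open sets $\Omega_k$, with $u_k$ analytic on $\Omega_k$. Start with $u_0=u$ and $\Omega_0=\emptyset$.

If $I^k$ meets $\Omega_{k-1}$, change nothing. Otherwise choose $I\subset I^k\setminus E$ with $I^\sharp$ of measure at most $2^{-k}$. The set $I^\sharp$ is disjoint from $\Omega_{k-1}$. Make the change described above, and put $\Omega_k=\Omega_{k-1}\cup I_1^\sharp$.

The controls $u_k$ converge in $L_1$, so their limit is feasible and optimal. It agrees with $u_k$ on $\Omega_k$, and $\bigcup\Omega_k$ is open and dense. ∎

The next result needs no condition on the lags. It uses the polynomial approximation argument for inverses of band matrices [2].

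**THEOREM 4.2.** *Let $l=0$ and $M=0$, and let $A_j,B_j,f$ be twice continuously differentiable. Suppose that, everywhere, $f_{xx}$ is positive semidefinite and $B_0^\top f_{xx}B_0$ is positive definite. Then every optimal control is a uniform limit of functions in $\mathcal C$.*

**PROOF.** Let $u$ be optimal. Put $Q(t)=f_{xx}(t,x(t))$ and

$$(Dw)(t)=\sum_{j:\,h_j\le t}B_j(t)w(t-h_j),\qquad H=D^*QD.$$

These operators act on $L_2(0,T)$, and also on $\ell_2(O)$ for each orbit $O$. We have

$$|w(t)|\le C\Big(|(Q^{1/2}Dw)(t)|+\sum_{j\ge1,\ h_j\le t}|w(t-h_j)|\Big).$$

Induction over intervals of length $h_1$ shows that $H$ is bounded and coercive on all these spaces, with common constants.

By (3), $\sigma$ is piecewise $C^1$ with piecewise Lipschitz derivative. Moreover $\ddot\sigma=c-Hu$ almost everywhere, with $c$ piecewise continuous.

The value $u(t)$ lies almost everywhere in the face $F(t)$ of $U$ minimizing $\langle\sigma(t),\cdot\rangle$. Assign a vertex to each face, and let $v(t)$ be the vertex assigned to $F(t)$. Let $\Pi(t)$ be the orthogonal projection onto the span of $F(t)-F(t)$. By Lemma 3.3, $v,\Pi\in\mathcal C$.

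On each of the finitely many sets where $F(t)$ is constant, $\Pi\sigma=0$, and hence $\Pi\ddot\sigma=0$ almost everywhere. Therefore

$$S(u-v)=b,\qquad S=\Pi H\Pi+I-\Pi,\qquad b=\Pi(c-Hv)\in\mathcal C.$$

Choose $\kappa>0$ and $\theta<1$ such that $\|I-\kappa S\|\le\theta$ on all the spaces above. Then $u-v=\kappa\sum_k(I-\kappa S)^kb$ in $L_2$, and each term belongs to $\mathcal C$.

The value of $(I-\kappa S)^kb$ at $t$ involves only points within $2k$ steps of $t$. It is thus bounded by $\theta^k(4k+1)^{s/2}\sup|b|$, and the series converges uniformly. ∎

## 5. Nowhere continuous optimal controls

In this section $O(0)$ is infinite, and $W,G$ are as in Lemma 3.1(ii). For a measurable $\rho:[0,T]\to[0,1]$ and $L>1$, define

$$\mathcal E_L\rho(t)=\inf\{L^{d(t,t')}\rho(t'):t'\in O(t)\}.$$

This function is measurable, lies between $0$ and $\rho$, and satisfies

$$w(t)\le Lw(t-h_j),\qquad w(t-h_j)\le Lw(t),\qquad t\in[h_j,T],\quad j=1,\dots,s.\tag{8}$$

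Conversely, if $w\le\rho$ and (8) hold almost everywhere, then $w\le\mathcal E_L\rho$ almost everywhere. This follows by applying (8) along paths, since the saturation of a null set is null.

Fix $t_0\in G$, and put

$$\rho_1(t)=(t-t_0)^2/T^2,\qquad v^*=\mathcal E_2\rho_1.$$

**LEMMA 5.1.** *There is a constant $C$ such that, for all real $c$ and all $\eta>0$, the set $\{|v^*-c|<\eta\}$ has measure at most $C\sqrt\eta$.*

**PROOF.** If $|v^*(t)-c|<\eta$, then $|2^m\rho_1(t+\langle k,h\rangle)-c|<\eta$ for some $m\ge0$ and some $k$ with $|k|_1\le m$. For fixed $m$ and $k$, this inequality defines a set of measure at most $2T\sqrt{2\eta}\,2^{-m/2}$. The series $\sum_m(2m+1)^s2^{-m/2}$ converges. ∎

In particular, $v^*>0$ almost everywhere. We can therefore choose a point $t_1\in G$ at which $v^*$ is approximately continuous and $c\equiv v^*(t_1)>0$. Put

$$y^*=|v^*-c|,\qquad \rho_2=\min\{1,2y^*/c\},\qquad z^*=\mathcal E_4\rho_2.$$

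**LEMMA 5.2.** *On every subinterval of $W$, the essential infimum of $z^*$ is $0$ and its essential supremum is $1$.*

**PROOF.** Let $\bar t\in O(t_1)$ and $m=d(\bar t,t_1)$. For small $\theta$, a shifted path gives $z^*(\bar t+\theta)\le4^m\rho_2(t_1+\theta)$. The right side has approximate limit zero as $\theta\to0$. Since the closure of $O(t_1)$ contains $W$, the first assertion follows.

Next let $\bar t\in O(t_0)$ and $m=d(\bar t,t_0)$. For large $N$, put

$$\delta_N=T\,(c\,2^{-N-m-1})^{1/2}.$$

If $|t-\bar t|<\delta_N$, a shifted path gives $v^*(t)\le2^m\delta_N^2/T^2$. By (8), $v^*(t')\le c/2$ whenever $d(t,t')\le N$. So $\rho_2(t')=1$ at all such points.

It follows that $z^*(t)=1$, unless some $t'$ at distance $k>N$ from $t$ has $4^k\rho_2(t')<1$. That inequality implies $|v^*(t')-c|<4^{-k}$. By Lemma 5.1, the exceptional $t$ form a set of measure at most

$$C\sum_{k>N}(2k+1)^s2^{-k}=o(\delta_N).$$

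Thus $z^*=1$ on a set of positive measure in every neighbourhood of $\bar t$. Finally, the closure of $O(t_0)$ contains $W$. ∎

**THEOREM 5.1.** *Let $O(0)$ be infinite. There is a problem $P$ with $l=0$, $A_j=0$, $M=0$, constant $B_j$ and constant initial functions, having the following properties.*

(i) *The cost is convex and quadratic, and $f$ is a polynomial in $(t,x)$.*

(ii) *The optimal control is unique, and one of its components has essential oscillation $1$ on every subinterval of an open interval $W$.*

*Under the first hypothesis of Lemma 3.2, one may take $W=(0,T)$.*

**PROOF.** The control components are $v,y,z,e$ and slack variables $w_0$ and $w_{ji}$, for $1\le j\le s$ and $1\le i\le4$. The polytope $U$ is defined by

$$0\le v,z\le1,\qquad |v-c|\le y\le1,\qquad cz\le2y,\qquad e=0,\qquad 0\le w_0,w_{ji}\le4.$$

For $t<0$, let $e=1$ and let the other components vanish. All states start at zero and satisfy

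$$\begin{aligned}
\dot\xi_0&=v(t)+w_0(t),\\
\dot\xi_{j1}&=v(t)-2v(t-h_j)-e(t-h_j)+w_{j1}(t),\\
\dot\xi_{j2}&=v(t-h_j)-2v(t)+w_{j2}(t),\\
\dot\xi_{j3}&=z(t)-4z(t-h_j)-e(t-h_j)+w_{j3}(t),\\
\dot\xi_{j4}&=z(t-h_j)-4z(t)+w_{j4}(t),\\
\dot\eta&=(v(t),y(t),z(t)).
\end{aligned}$$

Put $Y(t)=\int_0^t\rho_1$ and $\eta^*=\int_0^T(v^*,y^*,z^*)\,dt$, and let

$$J=|\eta(T)-\eta^*|^2+\int_0^T\Big\{(\xi_0-Y)^2+\sum_{j,i}\xi_{ji}^2\Big\}\,dt.$$

The slack variables can be chosen to make the integral vanish if and only if, almost everywhere, $v\le\rho_1$, $v$ satisfies (8) with $L=2$, and $z$ satisfies (8) with $L=4$. For $t<h_j$, the equations for $\xi_{ji}$ impose no restriction on $v$ and $z$, because $e(t-h_j)=1$. When the integral vanishes, the slack variables are uniquely determined. In particular, $(v,y,z)=(v^*,y^*,z^*)$ gives an admissible control with $J=0$.

Conversely, let $J=0$. Then $v\le v^*$, and the two functions have the same integral. Hence $v=v^*$. The definition of $U$ now gives $y\ge y^*$, and equality of the integrals gives $y=y^*$. Consequently $z\le\rho_2$, so $z\le z^*$, and in the same way $z=z^*$. Lemma 5.2 completes the proof. ∎

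**COROLLARY 5.1.** *For given lags and final time, the following are equivalent.*

(i) *$O(0)$ is finite.*

(ii) *Every piecewise analytic problem $P$ has an optimal control that is analytic on an open dense set.*

(iii) *Every piecewise analytic problem $P$ has an optimal control with a dense set of continuity points.*

*For $s=2$, they hold if and only if $h_1/h_2$ is rational or $T<h_1+h_2$.*

**PROOF.** Combine Theorems 4.1 and 5.1 with Lemma 3.2. ∎

## 6. The feasible directions algorithm

We need two facts about Algorithm 6.1 of [15], applied with $l=0$ and $M=0$.

First, $u^{i+1}$ is a convex combination of $u^i$ and finitely many controls $v$. Each $v(t)$ minimizes $\langle\kappa\sigma(t),\cdot\rangle$ over $U$, where $\kappa$ is a constant and $\sigma$ is given by (3) at $u^i$. We assume that ties are resolved by assigning a fixed vertex to each face of $U$.

Second, Theorem 6.2 of [15] states that the last term of a finite sequence of iterates, and every weak* accumulation point of an infinite one, satisfies the first order optimality condition. When $l=0$ and $J$ is convex, this condition is equivalent to optimality.

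**THEOREM 6.1.** *Apply the algorithm to the problem of Theorem 5.1, with any parameters and any admissible $u^0\in\mathcal C$. The sequence $\{u^i\}$ is infinite and converges weak\* to the optimal control $u^*$. However,*

$$\|u^i-u^*\|_\infty\ge\tfrac12\quad\text{for all }i,$$

*and the sequence has no accumulation point in $L_\infty$.*

**PROOF.** The function $\sigma$ is piecewise continuous. By Lemma 3.3, each $v$ belongs to $\mathcal C$, and hence so does each $u^i$. In particular, $u^i$ has a continuity point in $W$. The stated inequality follows from Theorem 5.1(ii).

No iterate is optimal, so the sequence is infinite. The admissible controls form a weak* sequentially compact set, and $u^*$ is the only possible accumulation point. This proves weak* convergence. An $L_\infty$ accumulation point would also equal $u^*$, which the inequality excludes. ∎

**REMARK 6.1.** The inequality holds for every function in $\mathcal C$. Thus no method with piecewise continuous iterates can converge uniformly to this optimal control.

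## 7. An example with one control

**THEOREM 7.1.** *Suppose that two lags have irrational ratio and sum at most $T$. Let $\varepsilon_N>0$ tend to zero. There is a problem $P$ with $n=3$, $r=1$, $U=[-1,1]$, $l=0$, $A_j=0$, $M=0$, continuous piecewise polynomial $B_j$ and a convex quadratic cost, whose optimal control $u^*$ is unique and has the following properties.*

(i) *It takes only the values $\pm1$, each on a set of positive measure in every subinterval of $[0,T]$.*

(ii) *For all large $N$, every step function $w$ with at most $N$ steps satisfies $\|w-u^*\|_1\ge\varepsilon_N$.*

**PROOF.** Rescale time, and the $\varepsilon_N$ accordingly, so that the two lags are $\alpha$ and $\alpha'=1-\alpha$. Then $T\ge1$. We identify $[0,1)$ with the circle.

*Step 1: choice of parameters.* Call a positive integer $m$ good if the points $0,\alpha,\dots,(m-1)\alpha$ of the circle are more than $1/(4m)$ apart. If $q$ is a continued fraction denominator of $\alpha$, then $j\alpha$ has distance more than $1/(2q)$ from the integers for $0<j<q$. So every $m\in(q/2,q]$ is good. It follows that every arc contains $m\alpha$ for arbitrarily large good $m$.

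Put $\mu_k=\alpha10^{-k}$ and $\gamma_{-1}=0$. For $k\ge0$, choose successively good integers $m_k$ and numbers $\gamma_k\equiv m_k\alpha\pmod 1$ such that $0<\gamma_0<\alpha/2$ and

$$0.9\mu_k<m_{k-1}\delta_k<\mu_k,\qquad \delta_k\equiv\gamma_k-\gamma_{k-2},\qquad k\ge1.\tag{9}$$

Take each $m_k$ so large that

$$m_k\ge8\sum_{i<k}m_i,\qquad \varepsilon_N\le\tfrac12\mu_{k+2}\quad\text{for all }N>m_k/4.\tag{10}$$

The limits $a=\lim\gamma_{2k}$ and $b=\lim\gamma_{2k+1}$ exist, and $a+b=\gamma_0+\sum\delta_k<\alpha$.

*Step 2: a solution of a difference equation.* For $t\in[0,1)$, let $\Delta_{a,b}(t)$ count modulo $2$ the points $0,a,b,a+b$ that lie in $[0,t]$. This function is symmetric in $a$ and $b$, and it vanishes if either is zero. On the circle, define

$$g_k=\sum_{j=0}^{m_{k-1}-1}1_{[\gamma_{k-2}+j\alpha,\ \gamma_k+j\alpha)}.$$

Since $m_{k-1}\alpha\equiv\gamma_{k-1}\pmod 1$, cancellation gives

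$$g_k(t)+g_k(t-\alpha)\equiv\Delta_{\gamma_k,\gamma_{k-1}}(t)+\Delta_{\gamma_{k-1},\gamma_{k-2}}(t)\pmod2.\tag{11}$$

By (9), $\int g_k<\mu_k$. Hence $\chi_k=(-1)^{g_1+\dots+g_k}$ converges almost everywhere to a function $\chi$ with values $\pm1$, and

$$\|\chi-\chi_k\|_1\le2\mu_k/9.\tag{12}$$

Put $\pi(t)=t(t-a)(t-b)(t-a-b)$. Summing (11) over $k$ yields

$$\chi(t)=\operatorname{sign}\pi(t)\;\chi(t-\alpha)\quad\text{for almost every }t\in[0,1),\tag{13}$$

where $t-\alpha$ is read modulo $1$.

*Step 3: approximation by step functions.* By (9) and the goodness of $m_{k-1}$, the arcs of length $2\delta_k$ starting at the points $\gamma_{k-2}+j\alpha$, $0\le j<m_{k-1}$, are disjoint. On each of them, $g_k$ is $1$ on the first half and $0$ on the second.

By (10), $\chi_{k-1}$ has at most $m_{k-1}/4$ jumps. Let $w$ have at most $m_{k-1}/4$ steps. Then both $w$ and $\chi_{k-1}$ are constant on at least half of the arcs. Each such arc contributes at least $2\delta_k$ to $\|w-\chi_k\|_1$. By (9) and (12),

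$$\|w-\chi\|_1\ge0.9\mu_k-2\mu_k/9\ge\mu_k/2.\tag{14}$$

If $m_k/4<N\le m_{k+1}/4$, apply (14) with $k+2$ in place of $k$. By (10), the error with $N$ steps is at least $\varepsilon_N$.

In particular, $\chi$ is not a step function. Nor can it be constant almost everywhere on an arc. Finitely many rotations of that arc by multiples of $\alpha$ cover the circle, and (13) would then make $\chi$ a step function.

*Step 4: the control problem.* Since $\pi>0$ on $(\alpha,1)$, equation (13) gives $\chi(t)=\chi(t-\alpha)$ there. Extend $\chi$ to $[0,T]$ with period $\alpha$. The set $\{\chi=-1\}$ has measure at most $\alpha/9$ in each period, and hence at most $2T/9$ in $[0,T]$. Thus $\Lambda\equiv\int_0^T\chi>0$.

With zero initial data, consider

$$\begin{aligned}
\dot x_1&=(t-\alpha)_+\{u(t)-u(t-\alpha)\},\\
\dot x_2&=(t-\alpha')_+(1-t)_+\{|\pi(t-\alpha')|\,u(t)-\pi(t-\alpha')\,u(t-\alpha')\},\\
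\dot x_3&=u(t),
\end{aligned}$$

$$J(u)=(x_3(T)-\Lambda)^2+\int_0^T(x_1^2+x_2^2)\,dt.$$

The integral vanishes exactly when $u$ has period $\alpha$ on $[0,T]$ and satisfies (13) on $[0,1)$. Hence $J(\chi)=0$.

Conversely, suppose that $J(u)=0$. Then $u\chi$ is invariant under the irrational rotation, and so is constant on $[0,1)$. By periodicity, $u$ is a constant multiple of $\chi$ on $[0,T]$. The condition $x_3(T)=\Lambda$ makes the constant equal to $1$. Thus $u^*=\chi$, and Step 3 gives (i) and (ii). ∎

Part (ii) rules out any general $L_1$ error bound for piecewise constant control parametrization on this family, even with freely chosen switching times. It has the following consequence for the algorithm.

**COROLLARY 7.1.** *Let the lags be as in Theorem 7.1, and let $\eta_i>0$ tend to zero. The problem in that theorem can be chosen so that the algorithm of Section 6, started from $u^0=0$, satisfies*

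$$\|u^i-u^*\|_\infty\ge1\ \text{ for all }i,\qquad \|u^i-u^*\|_1\to0,\qquad \|u^i-u^*\|_1\ge\eta_i\ \text{ for all large }i.$$

*In particular, it has no $L_\infty$ accumulation point.*

**PROOF.** The first inequality and weak* convergence follow as in Theorem 6.1, and together they exclude an $L_\infty$ accumulation point. Since $|u^i|\le1=|u^*|$,

$$\|u^i-u^*\|_1=\int_0^T(1-u^iu^*)\,dt\to0.$$

If $u^i$ has $N$ steps, then $\sigma$ is piecewise polynomial, of bounded degree and with $O(N)$ pieces. The controls $v$ depend only on the sign of $\sigma$. Hence $u^{i+1}$ has at most $C_0N$ steps, where $C_0\ge2$ is an integer independent of $a$, $b$ and $\Lambda$. So $u^i$ has at most $C_0^{\,i}$ steps. Apply Theorem 7.1 with $\varepsilon_N=\sup\{\eta_i:C_0^{\,i}\ge N\}$. ∎

**REMARK 7.1.** The problems of Theorems 5.1 and 7.1 are specially constructed, and no claim is made that their behaviour is generic. Theorem 5.1 covers every infinite orbit but uses $4s+5$ controls. We have not decided whether one control always suffices when $O(0)$ is infinite and no incommensurate pair of lags has sum at most $T$.
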